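# False maxima of the local polynomial generalized Pareto likelihood with an exponential link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel weighted generalized Pareto likelihood of Beirlant and Goegebeur (2004) when the scale and the tail index are kept positive by writing them as exponentials of polynomials. We assume a single covariate and a Pareto-type tail with index in $(0,1)$ that satisfies a von Mises condition. The kernel and the covariate density of the exceedances are bounded away from zero and infinity on the window.

Suppose that $k$ exceedances are used and that the log tail index has degree $p\ge2$. With probability tending to one, the likelihood has at least $ck^{\lfloor p/2\rfloor}$ local maxima, separated by valleys of a fixed depth. At each of them the estimated tail index is below $\exp(-ck^2)$. Among maxima that are separated in this way and have a small average tail index, this count is exact up to a power of $\log k$. For $p=1$, a false maximum occurs with probability bounded away from zero. Maxima with a small average tail index disappear when the index itself, rather than its logarithm, is polynomial.

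## 1 Introduction

A response $Z$ is of Pareto type given a covariate $x$ if

$$1-F(z\mid x)=z^{-1/\gamma(x)}\,l(z;x),\qquad \gamma(x)>0, \tag{1}$$

with $l(\cdot\,;x)$ slowly varying. Excesses over a high threshold then approximately follow a generalized Pareto distribution (GPD), which leads to the regression models of Davison and Smith (1990). Beirlant and Goegebeur (2004) fit the GPD by local polynomial likelihood and prove that the likelihood equations have a consistent solution. They mention, without pursuing it, that an exponential link would remove the positivity constraints from the optimisation.

We ask what removing the constraints costs. Knowing that one solution is consistent does not tell us how many others there are, or what they report about the tail.

The existing theory concerns the correct maximum. Without covariates, Zhou (2009) proves that a consistent solution exists. Dombry, Padoan and Rizzelli (2025) prove uniqueness and consistency of the global maximizer, and Zhang and Shaby (2022) obtain a related result for the generalized extreme-value distribution. With covariates, Vidagbandji et al. (2026) obtain a consistent local maximizer of a weighted likelihood, and Reverbel and Segers (2026) study unrestricted maximization in Fréchet regression. Pupashenko et al. (2015) examine the differentiability of GPD regression under log links. We know of no earlier count of the false maxima of a GPD regression likelihood.

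Two results outside extreme-value theory are close in spirit. Reeds (1985) showed that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson, so it stays bounded in probability. Auer, Herbster and Warmuth (1996) used the saturation of a link function to construct special data sets with many local optima.

Saturation also drives our result, but the data are typical and the number of maxima diverges. Under the conditions of Section 3, which include $\gamma(x)<1$, it is at least of order $k^{\lfloor p/2\rfloor}$ for a fit of degree $p\ge2$ to $k$ exceedances. This happens even for exactly Pareto data. We also describe every stationary point with a small average tail index, and deduce an upper bound with the same exponent for the well separated maxima among them.

Section 2 introduces the likelihood and Section 3 states the results. Section 4 gives an example. The proofs are in the appendices.

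## 2 The local polynomial likelihood with an exponential link

Consider independent copies of $(X,Z)$, a point $x$, a bandwidth $h$ and a threshold $u$. Each observation with $|X-x|\le h$ and $Z>u$ gives a pair

$$v=(X-x)/h\in[-1,1],\qquad Y=(Z-u)/u .$$

Given their number $k$, these pairs $(v_i,Y_i)$ are independent and identically distributed. For continuous responses, the same is true conditionally on $u$ when $u$ is the $(k+1)$-th largest response in the window. We use this random design in place of the fixed design of Beirlant and Goegebeur. Dividing the excesses by $u$ only shifts the intercept of the log scale.

Let $S$ and $P$ be polynomials of degrees at most $q\ge0$ and $p\ge1$. The fitted scale at $v$ is $e^{S(v)}$ and the fitted tail index is $e^{P(v)}$. For a kernel $K$, put

$$w_i=K(v_i),\qquad P_i=P(v_i),\qquad \gamma_i=e^{P_i},\qquad \xi_i=Y_ie^{-S(v_i)} .$$

The weighted log-likelihood, without a normalizing factor, is

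$$L(S,P)=\sum_{i=1}^k w_i\Big\{-S(v_i)-\Big(1+\frac1{\gamma_i}\Big)\log(1+\gamma_i\xi_i)\Big\}. \tag{2}$$

It is smooth on the whole coefficient space. A local maximum gives the estimate $\hat\gamma(x)=e^{P(0)}$.

We summarize a fit by its truncated average tail index

$$\bar\gamma=\frac1k\sum_{i=1}^k\min(1,\gamma_i).$$

Two points $\theta,\theta'$ of the coefficient space are called *$\delta$-separated* if every continuous path between them contains a point where

$$L\le\min\{L(\theta),L(\theta')\}-\delta .$$

Counting separated maxima ignores arbitrarily small ripples of $L$.

## 3 Number and shape of the false maxima

Let $k\to\infty$ and write $\gamma_0=\gamma(x)$. The common law of the pairs may change with $k$. We impose the following conditions.

**C.1.** The density of $v_i$ on $[-1,1]$ lies between two positive constants that do not depend on $k$.

**C.2.** We have $0<\gamma_0<1$. Given $v_i=v$, the variable $Y_i$ has a density, and its hazard rate $\lambda_k(y\mid v)$ satisfies
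$$\sup_{|v|\le1,\ y>0}\big|\gamma_0(1+y)\lambda_k(y\mid v)-1\big|\to0 .$$

**C.3.** The kernel is measurable and lies between two positive constants on $[-1,1]$.

Let $h\to0$ and $u\to\infty$. For $\gamma_0<1$, C.2 follows from the von Mises condition that $zf(z\mid x')/\{1-F(z\mid x')\}\to1/\gamma_0$ as $z\to\infty$ and $x'\to x$. Condition C.1 holds if $\gamma$ is Lipschitz, $h\log u$ is bounded, and both the design density and $l(u;x')/l(u;x)$ stay between positive constants on the window. The uniform and truncated normal kernels satisfy C.3. No second order condition is needed.

We write $r=\lfloor p/2\rfloor$, $\mu=\gamma_0/(1-\gamma_0)$ and $S_0=\log\mu$. The norm $\|\cdot\|$ is the supremum norm on $[-1,1]$, and "w.h.p." means with probability tending to one.

**Theorem 3.1.** *Assume C.1–C.3. If $p\ge2$, there are constants $c,C,\delta>0$ such that, w.h.p., $L$ has at least $ck^{r}$ pairwise $\delta$-separated local maxima, each satisfying*

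$$\bar\gamma\le C/k,\qquad \hat\gamma(x)\le\exp(-ck^2).$$

*If $p=1$, then with probability bounded away from zero for large $k$, $L$ has a local maximum with $\bar\gamma\le C/k$ and $\hat\gamma(x)\le\exp(-ck)$.*

For $p\ge2$, the maxima we construct fit an almost exponential distribution, except on $r$ narrow spikes of two or three neighbouring observations each. When $p$ is odd, there may also be a spike at one end of the window. The next theorem shows that every stationary point with small $\bar\gamma$ is concentrated in a similar way.

**Theorem 3.2.** *Assume C.1–C.3. There are constants $c_0,C>0$ such that, w.h.p., every stationary point of $L$ with $\bar\gamma\le c_0$ satisfies*

$$\sum_{i=1}^k(1+|P_i|)\min(1,\gamma_i)\le C\log^2k. \tag{3}$$

*Uniformly over these points, $\|S-S_0\|\to0$ and*

$$\frac{L(\log\gamma_0,\log\gamma_0)-L(S,P)}{\sum_iw_i}\to-\log(1-\gamma_0)-\gamma_0>0 \tag{4}$$

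*in probability.*

Thus, w.h.p., no stationary point has $\bar\gamma$ between $Ck^{-1}\log^2k$ and $c_0$. We call a point *light* if $\bar\gamma\le c_0$. The constant polynomials in (4) are the limiting true parameters, so the light maxima are false by a margin of order $k$.

Let $N_k(\delta)$ be the largest size of a family of pairwise $\delta$-separated light local maxima.

**Theorem 3.3.** *Assume C.1–C.3. There is a constant $C$ such that, for each fixed $\delta\in(0,1]$, w.h.p.*

$$N_k(\delta)\le C\,\delta^{-(p+1)}\,k^{r}(\log k)^{5p+6}.$$

*Consequently, for $p\ge2$ and every sufficiently small fixed $\delta>0$,*

$$\frac{\log N_k(\delta)}{\log k}\to\Big\lfloor\frac p2\Big\rfloor\quad\text{in probability.}$$

The exponent has a simple origin. A polynomial of degree $p$ can rise above a given level on at most $r$ interior intervals, and each interval can be placed at about $k$ positions. This is the sign-change count behind the evenness condition for cyclic polytopes (Gale, 1963).

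The last result shows that the link for the tail index is responsible.

**Proposition 3.4.** *Assume C.1–C.3. In (2), keep the model for the scale but take $\gamma_i=\Gamma(v_i)$, where $\Gamma$ is a polynomial of degree at most $p$ constrained by $\Gamma(v_i)\ge0$ for all $i$. There is $c_0'>0$ such that, w.h.p., this likelihood has no local maximum with $\bar\gamma\le c_0'$, even on the boundary of the constraint set.*

## 4 An example

Beirlant and Goegebeur simulate from the Burr model

$$1-F(z\mid x)=\{1+z^{\tau(x)}\}^{-1},\qquad \tau(x)=e^{0.5+x}.$$

Take a uniform random design and an interior point $x>-0.5$, so that $\gamma_0=1/\tau(x)<1$. Let $u\to\infty$ with $h\log u$ bounded. Since

$$\frac{zf(z\mid x')}{1-F(z\mid x')}=\frac{\tau(x')}{1+z^{-\tau(x')}},$$

C.2 holds. Exceedance probabilities within the window have bounded ratios, so C.1 holds too.

With a uniform kernel and a small fixed $\delta$, a local quadratic or cubic fit therefore has $k^{1+o_P(1)}$ separated light maxima. A fit of degree four or five has $k^{2+o_P(1)}$. The degree used for the scale does not affect these exponents.

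## 5 Conclusion

Under C.1–C.3, replacing the positivity constraint on the tail index by an exponential link creates at least $ck^{\lfloor p/2\rfloor}$ false maxima for every degree $p\ge2$. A user of this link can recognize the light ones from $\bar\gamma$, because of the gap in Theorem 3.2.

The results have limits. The upper bound does not cover maxima with $\bar\gamma>c_0$ or maxima separated only by vanishingly shallow valleys. We do not determine how often a given algorithm ends at a false maximum. For $\gamma_0\ge1$ the excesses have no finite limiting mean, and our argument does not apply.

## Appendix 1: the log GPD density and preliminary bounds

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $k$ is large. We number the observations so that $v_1<\dots<v_k$.

Define

$$G(\xi,\gamma)=\xi-(1+1/\gamma)\log(1+\gamma\xi),\qquad G(\xi,0)=0 .$$

Then

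$$L(S,P)=L_0(S)+\sum_iw_iG(\xi_i,\gamma_i),\qquad L_0(S)=-\sum_iw_i\{S(v_i)+\xi_i\},$$

where $L_0$ is the likelihood of the exponential distribution. With $z=\gamma\xi$, the score for $\log\gamma$ is

$$s(\xi,\gamma)=\gamma\,\partial_\gamma G=\frac{A(z)}\gamma-\frac z{1+z},\qquad A(z)=\log(1+z)-\frac z{1+z}=\int_0^z\frac{t\,dt}{(1+t)^2}.$$

Fix $\alpha\in(0,1]$ with $1+\alpha<1/\gamma_0$.

**Lemma A.1.** *For $\xi,\gamma>0$ the following hold.*

1. *$-\log(1+z)\le G\le\min\{\gamma\xi^2,\ \xi-\log(1+z)\}$ and $|\xi\,\partial_\xi G|\le1+\xi$. If $\gamma\le1$, then $|G|\le2\gamma^\alpha(1+\xi^{1+\alpha})$.*
2. *Every $\gamma^\circ>0$ is the unique maximizer of $G(\xi^\circ,\cdot)$ for some $\xi^\circ>0$.*
3. *$-\min(1,\gamma)\le s\le\gamma^{-1}\log(1+z)$.*
4. *If $|\log(\gamma'/\gamma)|\le1$, then $|s(\xi,\gamma')|\le C\{|s(\xi,\gamma)|+\min(1,\gamma)\}$.*

*Proof.* For (1), use

$$0\le\xi-\gamma^{-1}\log(1+z)\le\xi\min(1,z)\le\xi z^\alpha,\qquad \xi\,\partial_\xi G=\frac{(\xi-1)z}{1+z}.$$

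For (2), note that $s$ has the sign of $\int_0^1\log(1+t\gamma\xi)\,dt-\gamma$. This function of $\gamma$ is strictly concave and vanishes at $0$. Choose $\xi^\circ$ so that it also vanishes at $\gamma^\circ$.

Put $\zeta=z/(1+z)$. Since $A(z)\ge\zeta^2/2$, we have $s\ge\zeta^2/(2\gamma)-\zeta\ge-\gamma/2$. Together with $s\ge-1$ and $A(z)\le\log(1+z)$, this gives (3).

The same inequality gives $s\ge\zeta$ when $\zeta\ge4\gamma$. Hence $\zeta\le|s|+4\min(1,\gamma)$ in all cases. As $A$ is increasing and $A(ez)\le e^2A(z)$,

$$|s(\xi,\gamma')|\le e^3\{A(z)/\gamma+\zeta\}=e^3(s+2\zeta).$$

This proves (4). ∎

Let $Y_0$ have survival function $(1+y)^{-1/\gamma_0}$. Its mean is $\mu$. Put $\xi_0=Y_0/\mu$.

**Lemma A.2.** *There is $t_*\in\mathbb R$ such that $E\,s(\xi_0,e^t)$ is positive for $t<t_*$ and negative for $t>t_*$. Moreover, $E(\xi_0^2/2-\xi_0)\in(0,\infty]$.*

*Proof.* We have $E\xi_0=1$. Also $E\xi_0^2/2=(1-\gamma_0)/(1-2\gamma_0)>1$ if $\gamma_0<1/2$, and this moment is infinite otherwise.

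The reciprocal hazard rate of $\xi_0$ is $1-\gamma_0+\gamma_0\xi$. Integration by parts gives

$$E\log(1+\gamma\xi_0)=\gamma\,E\,\frac{1-\gamma_0+\gamma_0\xi_0}{1+\gamma\xi_0}.$$

With $U=\xi_0/(1+\gamma\xi_0)$ and $B(\gamma)=EU$, it follows that

$$E\,s(\xi_0,\gamma)=(1-\gamma_0)B(\gamma)\Big\{\frac1{B(\gamma)}-1-\frac{2-\gamma_0}{1-\gamma_0}\,\gamma\Big\}.$$

The expression in braces vanishes at $0$. It is strictly concave, because

$$(1/B)''=2\{(EU^2)^2-EU\,EU^3\}/B^3<0 .$$

As $\gamma\to0$, $s/\gamma\to\xi^2/2-\xi$ and $s/\gamma\ge-1$. By Fatou's lemma, $Es>0$ for small $\gamma$. As $\gamma\to\infty$, $Es\to-1$ by dominated convergence. There is therefore exactly one change of sign. ∎

By C.2, the conditional density of $Y_i$ converges to that of $Y_0$, locally uniformly in $y$ and uniformly in $v$. Moreover,

$$\Pr(Y_i>y\mid v_i)\le(1+y)^{-(1-o(1))/\gamma_0}.$$

Hence $Y_i^{1+\alpha}$ is uniformly integrable and, w.h.p.,

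$$k^{-2}\le Y_i\le k\ \text{ for all }i,\qquad \sum_i(1+Y_i^{1+\alpha})\le Ck. \tag{A1.1}$$

Let $n(I)$ count the $v_i$ in $I$. Bernstein's inequality and a union bound over a grid of mesh $1/k$ show that, w.h.p., all intervals $I\subset[-1,1]$ satisfy

$$ck|I|-C\log k\le n(I)\le Ck|I|+C\log k. \tag{A1.2}$$

Suppose that $\|S-S_0\|\le1$ and that $\gamma_1,\dots,\gamma_k\ge0$ are arbitrary. Since $\min(1,\gamma\xi)^2\le\min(1,\gamma)(1+\xi)$, the Cauchy–Schwarz inequality and (A1.1) give $\sum_i\min(1,\gamma_i\xi_i)\le Ck\bar\gamma^{1/2}$. Hölder's inequality then gives

$$\sum_i(1+\xi_i)\min(1,\gamma_i\xi_i)\le Ck\,\bar\gamma^{\alpha/4}. \tag{A1.3}$$

**Lemma A.3.** *For fixed $\gamma_1,\dots,\gamma_k\ge0$, the likelihood is strictly concave in $S$. For each $\eta\in(0,1]$ there is $c(\eta)>0$ such that, w.h.p., whenever $\bar\gamma\le c(\eta)$ it has a maximizer in $S$, and this maximizer satisfies $\|S-S_0\|<\eta$.*

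*Proof.* The derivative in a direction $D$ is

$$\sum_iw_iD(v_i)\frac{\xi_i-1}{1+\gamma_i\xi_i}.$$

The fraction is strictly increasing in $\xi_i$, which proves strict concavity.

Now take $S=S_0+D$ with $\|D\|=\eta$. If all $\gamma_i=0$, the uniform law of large numbers shows that the derivative equals

$$kE\{K(v_1')D(v_1')(e^{-D(v_1')}-1)\}+o_P(k),$$

where $v_1'$ has the density in C.1. By equivalence of norms on polynomials, this is at most $-ck\eta^2$ w.h.p., uniformly in $D$. By (A1.3), general $\gamma_i$ change the derivative by at most $Ck\bar\gamma^{\alpha/4}$. For small $\bar\gamma$ the outward derivative is thus negative on the whole sphere, and the result follows. ∎

In particular, the maximizer $\hat S$ of $L_0$ converges to $S_0$ in probability. W.h.p., $\sum_iw_i\xi_iD(v_i)^2\ge ck\|D\|^2$ for all $D$ and all $\|S-S_0\|\le1$. Therefore

$$L_0(S)\le L_0(\hat S)-c\sqrt k\qquad\text{when }\|S-\hat S\|=k^{-1/4}. \tag{A1.4}$$

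## Appendix 2: construction of the false maxima

**Proof of Theorem 3.1.** We construct disjoint compact sets. On each of them, the maximum of $L$ exceeds all boundary values by at least $\delta$. Steps 1–5 treat $p\ge2$.

*Step 1: target values.* By Lemma A.1(2), choose $\xi^{(0)}$ and $\xi^{(4)}$ so that $t\mapsto G(\xi^{(m)},e^t)$ has its unique maximum at $t=m$, for $m=0,4$.

We shall select $2r+1$ observations, called nodes. One has label $m_i=4$ and the others have label $m_i=0$. Consider the box of polynomials with $|P_i-m_i|\le1$ at all nodes, and on it the function

$$F(P)=\sum_{\text{nodes}}w_iG(\xi^{(m_i)},e^{P_i}).$$

Its maximum $F^\circ$ is attained when $P_i=m_i$ at all nodes. By C.3 there is a constant $\delta>0$ such that

$$F\le F^\circ-8\delta\quad\text{if }|P_i-m_i|=1\text{ at some node}. \tag{A2.1}$$

Choose $\rho\in(0,1)$ so small that multiplying the $\xi^{(m_i)}$ by factors in $[e^{-2\rho},e^{2\rho}]$ changes $F$ by at most $\delta$ on the box. An observation has *type $m$* if $|\log\{Y_i/(\mu\xi^{(m)})\}|\le\rho$.

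*Step 2: interpolation.* Fix disjoint closed intervals $I_1,\dots,I_r\subset[1/4,1/2]$ of positive length. Put $\Delta=\varepsilon/k$, where the constant $\varepsilon<1/18$ will be chosen small. In Steps 2 and 3, the constants $c$, $C$ and $c_1$ do not depend on $\varepsilon$.

Take centres $a_j\in I_j$. Suppose that the nodes with label $0$ lie at

$$z_j^-\in a_j+[-2\Delta,-\Delta],\qquad z_j^+\in a_j+[\Delta,2\Delta],$$

and that the node with label $4$ lies at $z_0\in a_1+[-\Delta/2,\Delta/2]$. Define

$$\omega(v)=\prod_{j=1}^r(v-z_j^-)(v-z_j^+),\qquad \omega_j(v)=\frac{\omega(v)}{(v-z_j^-)(v-z_j^+)} .$$

On $I_j$, the polynomial $\omega_j$ lies between positive constants.

Let $P$ belong to the box. Its interpolant at the points $z_j^\pm$ is $H=\sum_j\omega_jh_j$, where $h_j$ is affine with $h_j(z_j^\pm)=P(z_j^\pm)/\omega_j(z_j^\pm)$. We have

$$|h_j'|\le C/\Delta,\qquad |h_j(v)|\le C(1+|v-a_j|/\Delta).$$

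Write $P=H-\lambda\omega$. Then $\lambda$ is constant if $p=2r$ and affine if $p=2r+1$.

At $z_0$, the term $\omega_1h_1$ is within $O(\Delta)$ of a convex combination of $P(z_1^-)$ and $P(z_1^+)$. The other terms of $H$ are $O(\Delta)$. Thus $|H(z_0)|\le2$. Since $P(z_0)\in[3,5]$ and $-\omega(z_0)\asymp\Delta^2$,

$$\lambda_0:=\lambda(z_0)\asymp\Delta^{-2}.$$

Let $d(v)=\min_j|v-a_j|$ and

$$R(v)=\frac{H(v)}{\omega(v)}=\sum_j\frac{h_j(v)}{(v-z_j^-)(v-z_j^+)}.$$

For $d(v)\ge1/(2k)$ we have $\omega(v)\asymp d(v)^2$ and $|R(v)|\le C/\{\Delta d(v)\}\le C\varepsilon/\Delta^2$. So there is $c_1>0$ such that, for small $\varepsilon$,

$$P(v)\le-c_1d(v)^2/\Delta^2\quad\text{whenever } d(v)\ge\frac1{2k}\ \text{ and }\ \lambda(v)\ge\frac{\lambda_0}{20}. \tag{A2.2}$$

*Step 3: there are many choices of nodes.* Place at least $ck$ disjoint cells of length $1/k$ in each $I_j$. Call a cell *patterned* if, with its midpoint as $a_j$, it contains observations in the positions of Step 2, with types equal to their labels, and no other observation. This requires three observations for $j=1$ and two for $j>1$.

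By C.1 and C.2, a given cell is patterned with probability at least $c\varepsilon^3$. Changing one observation changes the number of patterned cells by at most two. By the Efron–Stein inequality this number has variance $O(k)$. Hence, w.h.p., each $I_j$ contains at least $c\varepsilon^3k$ patterned cells.

For a cell with midpoint $a$, let

$$Q(a)=\sum_{i:\ |v_i-a|\ge1/(2k)}(1+Y_i^{1+\alpha})\exp\{-\alpha c_1(v_i-a)^2/\Delta^2\}.$$

Interchanging the sums and using (A1.1) gives $\sum_aQ(a)\le Cke^{-c/\varepsilon^2}$. At most $Ck\varepsilon^{-1}e^{-c/\varepsilon^2}$ cells can therefore have $Q(a)>\varepsilon$.

For small $\varepsilon$, it follows that w.h.p. each $I_j$ contains at least $c\varepsilon^3k$ patterned cells with $Q(a)\le\varepsilon$. Select one such cell in each $I_j$. There are at least $(c\varepsilon^3k)^r$ selections, and all bounds below are uniform over them.

If $\|S-S_0\|\le1$, Lemma A.1(1) shows that the observations satisfying (A2.2) contribute

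$$\sum w_i|G(\xi_i,\gamma_i)|\le C\sum_jQ(a_j)\le C\varepsilon. \tag{A2.3}$$

Their $\gamma_i$ sum to at most $r\varepsilon$. Now fix $\varepsilon$ so that the bound in (A2.3) is at most $\delta$ and $c_1/(4\varepsilon^2)>1$.

*Step 4: even degree.* Let $\mathcal T$ consist of all $(S,P)$ with $\|S-\hat S\|\le k^{-1/4}$ and $P$ in the box. This set is compact. W.h.p., $\|S-S_0\|\le\rho$ throughout it.

Here $\lambda\equiv\lambda_0$, so (A2.2) applies to every observation that is not a node. Thus, on $\mathcal T$,

$$|L(S,P)-L_0(S)-F(P)|\le2\delta .$$

At the centre of $\mathcal T$, $L\ge L_0(\hat S)+F^\circ-2\delta$. On its boundary, (A1.4) and (A2.1) give $L\le L_0(\hat S)+F^\circ-6\delta$. A maximizer over $\mathcal T$ is therefore a local maximum of $L$, and it exceeds all boundary values by more than $\delta$.

If two selections differ, some node of the first lies outside the cells of the second. At that node $P_i\ge-1$ on the first set, while (A2.2) gives $P_i<-1$ on the second. The sets are therefore disjoint. A path between their maximizers crosses both boundaries, so the maximizers are $\delta$-separated.

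Finally, $\bar\gamma\le C/k$ by Step 3. Since $d(0)\ge1/4$, (A2.2) gives $P(0)\le-ck^2$.

*Step 5: odd degree.* W.h.p. the extreme design points satisfy $v_1<-7/8$ and $v_k>7/8$, every other $v_i$ is at distance at least $k^{-3/2}$ from both, and $Y_1,Y_k\in[1/\log k,\log k]$.

Put $T=\log^2k$, and add the constraints $P_1\le T$ and $P_k\le T$ to the definition of $\mathcal T$. On $3/4\le|v|\le1$ we have $\omega\asymp1$ and $|R|+|R'|\le C/\Delta$. For $e\in\{1,k\}$, the new constraints imply

$$\lambda(v_e)\ge R(v_e)-CT\ge-C/\Delta. \tag{A2.4}$$

For $v$ between $z_0$ and $v_e$, write

$$\lambda(v)=(1-\tau)\lambda(v_e)+\tau\lambda_0,\qquad \tau=\frac{|v_e-v|}{|v_e-z_0|}.$$

If $|v|\le3/4$, then $\tau\ge1/12$. Hence $\lambda(v)\ge\lambda_0/20$, and (A2.2) and (A2.3) remain available. If $|v|>3/4$, then (A2.4) gives

$$\frac{P(v)}{\omega(v)}\le R(v)-(1-\tau)R(v_e)+CT-\tau\lambda_0\le\frac{C\tau}\Delta+CT-\frac{c\tau}{\Delta^2}.$$

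So $P_i\le-c\sqrt k$ whenever $|v_i|>3/4$ and $1<i<k$. These observations contribute $o(1)$ in total to $\sum w_i|G|$ and to $\sum\gamma_i$.

The value $\lambda_0$ is a convex combination of $\lambda(v_1)$ and $\lambda(v_k)$, with weights bounded away from zero. Together with (A2.4), this shows that $\mathcal T$ is compact. It also shows that $\lambda(v_e)\ge\lambda_0$ at one end at least. At that end $P_e\le-ck^2$, and the contribution to $\sum w_iG$ is $o(1)$.

Define

$$G^*=\max_{e\in\{1,k\}}\ \sup_{\gamma\ge0}\ w_eG(Y_ee^{-\hat S(v_e)},\gamma)\ge0 .$$

By Lemma A.1(1), replacing $\hat S$ by $S$ changes an end contribution by $O(k^{-1/4}\log k)$. The two ends therefore contribute at most $G^*+o(1)$ on $\mathcal T$. By the same lemma, they contribute at most $-cT$ when $P_1=T$ or $P_k=T$.

Conversely, put the node values at the centre of the box. The slope of $\lambda$ can then be chosen to give $P_e$ any value in $[-T,T]$, at either end. This makes $\lambda(v_e)\le C/\Delta<\lambda_0$, so the constraint at the other end holds automatically. By Lemma A.1(1), restricting $\log\gamma$ to $[-T,T]$ lowers $G^*$ by only $o(1)$. Thus $G^*-o(1)$ is attained.

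The comparison of Step 4 now holds with $G^*+o(1)$ added to both bounds. The remaining conclusions follow as before.

*Step 6: degree one.* Use two nodes, with $\delta$ and $\rho$ chosen as in Step 1. With probability at least $c\varepsilon^2$, the interval $[1-1/k,1]$ contains exactly two observations, one of type $0$ in $[1-3\Delta,1-2\Delta]$ and one of type $4$ in $[1-\Delta,1]$.

Every line in the box has slope at least $2/(3\Delta)$. Hence

$$P(v)\le-\frac{1-v}{2\Delta}\qquad\text{for }v\le1-1/k .$$

Given this pattern, the sum of $(1+Y_i^{1+\alpha})\exp\{-\alpha(1-v_i)/(2\Delta)\}$ over the other observations has expectation at most $C\varepsilon$. By Markov's inequality, the bound (A2.3) holds for them with conditional probability at least $1/2$. For small fixed $\varepsilon$, the comparison of Step 4 then gives a local maximum with $\bar\gamma\le C/k$ and $P(0)\le-ck$. ∎

## Appendix 3: shape of the light stationary points

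**Proof of Theorem 3.2.** Let $\varphi(t)=(1+|t|)\min(1,e^t)$. This function is increasing. With $t_*$ from Lemma A.2, stationarity in the polynomial direction $t_*-P$ reads

$$0=\sum_iw_i\,\varphi(P_i)\,\psi\{Y_i,S(v_i),P_i\},\qquad \psi(y,a,t)=\frac{(t_*-t)\,s(ye^{-a},e^t)}{\varphi(t)}. \tag{A3.1}$$

We show that this equation cannot hold when $\bar\gamma$ is small and $\sum_i\varphi(P_i)$ is large.

Call observation $i$ *central* if $|P_i-t_*|\le1$, and *outer* otherwise. Let $M_{\rm c}$ and $M_{\rm o}$ be the sums of $w_i\varphi(P_i)$ over the two groups.

*Step 1: outer observations control central ones.* Take $c_0<\min(1,e^{t_*-3})$. If $\bar\gamma\le c_0$, then $|P-t_*|\le3$ cannot hold on all of $[-1,1]$.

Each of the at most $p+1$ components $J$ of $\{v\in[-1,1]:|P(v)-t_*|\le3\}$ therefore has an endpoint where $|P-t_*|=3$. Markov's inequality for polynomials gives $|P'|\le6p^2/|J|$ on $J$. So $J$ contains an interval of length $|J|/(6p^2)$ on which $2\le|P-t_*|\le3$. By (A1.2) and C.3,

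$$M_{\rm c}\le C_1M_{\rm o}+C\log k. \tag{A3.2}$$

*Step 2: finitely many lower envelopes.* We use the covering argument of Wald (1949). The function $\psi$ extends continuously to $t\in[-\infty,\infty]$. With $\xi=ye^{-a}$, its value is $\xi^2/2-\xi$ at $-\infty$ and $1$ at $+\infty$. By Lemma A.1(3),

$$\psi(y,a,t)\ge-C\{1+\log(1+y)\}\qquad\text{for }|a-S_0|\le1 .$$

By Fatou's lemma, $\Psi(t)=E\psi(Y_0,S_0,t)$ is lower semicontinuous on $[-\infty,\infty]$. By Lemma A.2, it is positive except at $t_*$, where it vanishes. Hence

$$b=\min\Big\{1,\inf_{|t-t_*|\ge1}\Psi(t)\Big\}>0 .$$

Choose $\kappa>0$ with $2\kappa\le b/2$ and $2\kappa C_1\le b/8$.

For each $t$, take the infimum of $\psi(y,\cdot,\cdot)$ over a neighbourhood of $(S_0,t)$ and truncate it from above. Let the neighbourhood shrink and the truncation level grow. By monotone convergence, the expectation at $Y_0$ eventually exceeds $\min\{1,\Psi(t)\}-\kappa$.

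By compactness we obtain $\eta\in(0,1]$, functions $f_j$, and a finite partition of $\mathbb R$ into intervals $H_j$, each inside or outside $[t_*-1,t_*+1]$. They satisfy

$$\psi(y,a,t)\ge f_j(y)\qquad\text{for }|a-S_0|\le\eta,\ t\in H_j,$$

$$|f_j(y)|\le C\{1+\log(1+y)\},\qquad Ef_j(Y_0)\ge b_j-\kappa .$$

Here $b_j=0$ for the inside intervals and $b_j=b$ for the others. Decrease $c_0$ so that $c_0\le c(\eta)$. By Lemma A.3, all stationary points with $\bar\gamma\le c_0$ then have $\|S-S_0\|\le\eta$, w.h.p.

*Step 3: sums over consecutive observations.* Given the design, the variables

$$V_i=w_i\{f_j(Y_i)-b_j+2\kappa\}$$

are independent. By C.2, their means are bounded below by a positive constant, and they have uniformly bounded exponential moments of some positive order. Hence $Ee^{-\beta V_i}\le1$ for a small constant $\beta>0$.

Markov's inequality and a union bound show that, w.h.p., for every $j$ and every set $I$ of consecutive indices,

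$$\sum_{i\in I}w_if_j(Y_i)\ge(b_j-2\kappa)\sum_{i\in I}w_i-C\log k. \tag{A3.3}$$

Let $O_j=\{i:P_i\in H_j,\ P_i\le3\log k\}$. For each $\ell>0$, the set $\{i\in O_j:\varphi(P_i)>\ell\}$ is defined by requiring $P_i$ to lie in an interval. It is therefore a union of at most $p+1$ sets of consecutive indices. Apply (A3.3) to these and integrate over $0<\ell<\varphi(3\log k)$. This gives

$$\sum_{i\in O_j}w_i\varphi(P_i)f_j(Y_i)\ge(b_j-2\kappa)\sum_{i\in O_j}w_i\varphi(P_i)-C\log^2k .$$

If $P_i>3\log k$, then (A1.1) gives $\gamma_i\xi_i\ge ck$ and $A(\gamma_i\xi_i)/\gamma_i=o(1)$. Hence $s(\xi_i,\gamma_i)\le-1/2$, and the corresponding value of $\psi$ is at least $1/4$.

Substituting in (A3.1) and then using (A3.2), we obtain

$$0\ge\frac b4M_{\rm o}-2\kappa M_{\rm c}-C\log^2k\ge\frac b8M_{\rm o}-C\log^2k .$$

Together with (A3.2), this proves (3).

*Step 4: the likelihood value.* By (3), $\bar\gamma\to0$ uniformly over the points considered. Lemma A.3 then gives $\|S-S_0\|\to0$. Lemma A.1(1) implies

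$$|G(\xi_i,\gamma_i)|\le(1+\xi_i)\min(1,\gamma_i\xi_i)+\varphi(P_i).$$

By (A1.3) and (3), $\sum_iw_i|G|=o_P(k)$. Consequently $L(S,P)/\sum_iw_i\to-\log\mu-1$.

On the other hand, $E\log(1+Y_0)=\gamma_0$, so

$$L(\log\gamma_0,\log\gamma_0)\Big/\sum_iw_i\to-\log\gamma_0-1-\gamma_0 .$$

Subtracting the two limits gives (4). ∎

**Proof of Proposition 3.4.** Suppose that $\bar\gamma\le c_0'<1/2$. At least half of the observations satisfy $0\le\Gamma(v_i)\le2c_0'$. By (A1.2), we can choose $p+1$ of these whose mutual distances are bounded below. Lagrange interpolation gives $\|\Gamma\|\le Cc_0'$.

At a local maximum, Lemma A.3 also makes $\|S-S_0\|$ as small as we wish, provided that $c_0'$ is small.

The function $\partial_\gamma G=s/\gamma$ is at least $-1$. It extends continuously to $\gamma=0$ with value $\xi^2/2-\xi$, whose expectation at $\xi_0$ is positive. The envelope construction of Step 2 therefore gives a bounded function $f$ with $Ef(Y_0)>0$ and $\partial_\gamma G(\xi_i,\gamma_i)\ge f(Y_i)$ for all $i$.

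W.h.p., $\sum_iw_if(Y_i)>0$. Adding a small positive constant to $\Gamma$ is then feasible and increases the likelihood, a contradiction. ∎

## Appendix 4: the upper bound

**Proof of Theorem 3.3.** We divide the light stationary points into classes, and show that no two points of one class are $\delta$-separated.

Let $B=C\log^2k$ with $C$ large. By (3), every light stationary point has $\max_iP_i\le B$ and $\sum_i\min(1,\gamma_i)\le B$. Stationarity in the constant direction gives $\sum_iw_is(\xi_i,\gamma_i)=0$. By Lemma A.1(3), it follows that

$$\sum_i|s(\xi_i,\gamma_i)|\le CB. \tag{A4.1}$$

*Step 1: locating the spikes.* Let $U=\{i:P_i\ge-4\log k\}$, and split $U$ into maximal runs of consecutive indices. A run containing neither $1$ nor $k$ accounts for two zeros of $P+4\log k$, counted with multiplicity. There are therefore at most $r$ such interior runs, besides at most two end runs. On each run, $|P_i|\le B$.

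Fix a large constant $C_2$. Leave each run of length $n\le C_2\log k$ unchanged. For a longer run, choose $j$ with $n\le2^j<2n$. Replace the run by the union of the at most two dyadic index blocks of length $2^j$ that meet it, intersected with $\{1,\dots,k\}$.

By (A1.2), such a long run contains $p+1$ design points with mutual distances at least $cn/k$, and its enlargement spans a distance at most $Cn/k$. Lagrange interpolation gives $|P_i|\le CB$ on the enlargement.

Let $V$ be the union of the resulting sets. Then

$$|P_i|\le CB\quad(i\in V),\qquad P_i<-4\log k\quad(i\notin V).$$

An interior run can produce at most $Ck\log k$ different sets, and an end run at most $C\log k$. So there are at most $Ck^r(\log k)^{r+2}$ possibilities for $V$.

*Step 2: the classes.* For a given $V$, the vectors $(P_i)_{i\in V}$ lie in a ball of radius $CB$, for the maximum norm, in a space of dimension at most $p+1$. Put $\eta=c\delta/B$ with $c$ small. This ball can be partitioned into at most $(CB/\eta)^{p+1}$ pieces of diameter at most $\eta$.

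Classify the light stationary points by their set $V$ and their piece. The number of classes is at most

$$Ck^r(\log k)^{r+2}(B^2/\delta)^{p+1}\le C\delta^{-(p+1)}k^r(\log k)^{5p+6}.$$

*Step 3: joining two points of a class.* Let $(S,P)$ and $(S',P')$ belong to the same class. First move linearly from $P$ to $P'$, keeping $S$ fixed.

For $i\in V$, the value of $\log\gamma_i$ moves by at most $\eta\le1$. By Lemma A.1(4) and (A4.1), these terms change $L$ by at most $C\eta B\le\delta/4$.

For $i\notin V$, we have $\gamma_i\le k^{-4}$ along the whole segment, and $\xi_i\le Ck$. By Lemma A.1(1), these terms change $L$ by at most $C/k$. Hence $L\ge L(S,P)-\delta/2$ along the segment.

Next move linearly from $S$ to $S'$, keeping $P'$ fixed. By concavity in $S$, the likelihood stays at least $\min\{L(S,P'),L(S',P')\}$.

Along the whole path, $L$ is thus at least $\min\{L(S,P),L(S',P')\}-\delta/2$, so the two points are not $\delta$-separated. A separated family contains at most one point from each class, which proves the upper bound. The limit in Theorem 3.3 follows from this bound and Theorem 3.1. ∎

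## References

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8, 316–322.

Beirlant, J. and Goegebeur, Y. (2004). Local polynomial maximum likelihood estimation for Pareto-type distributions. *J. Multivariate Anal.* 89, 97–118.

Davison, A. C. and Smith, R. L. (1990). Models for exceedances over high thresholds. *J. Roy. Statist. Soc. B* 52, 393–442.

Dombry, C., Padoan, S. A. and Rizzelli, S. (2025). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 225–232.

Pupashenko, D., Ruckdeschel, P. and Kohl, M. (2015). $L_2$ differentiability of generalized linear models. *Statist. Probab. Lett.* 97, 155–164.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13, 775–784.

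Reverbel, M. and Segers, J. (2026). Unrestricted conditional maximum likelihood estimation for a Fréchet regression model. arXiv:2609.14607.

Vidagbandji, L. M., Berred, A., Bertelle, C. and Amanton, L. (2026). Existence and consistency of weighted maximum likelihood estimator for extreme quantile regression. arXiv:2610.07344.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

Zhang, L. and Shaby, B. A. (2022). Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. *Biometrika* 109, 853–864.

Zhou, C. (2009). Existence and consistency of the maximum likelihood estimator for the extreme value index. *J. Multivariate Anal.* 100, 794–815.
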